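# A Short Proof of the Quasi-Interpolant Error Bound for Machine-Precision Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Hu, Liu, Rohatgi and Ré (2026) build high-precision one-hidden-layer networks from a truncated quasi-interpolant, and bound its error by resolution, aliasing, halo and stencil terms. Their proof develops the properties of an infinite cardinal function and then draws on the theory of Fourier extensions. We show that neither is needed. On a single Fourier mode, the untruncated operator is a weighted average of aliases, and truncation removes two geometric tails. An analytic target reduces to single modes through one mapped Chebyshev series, whose Fourier coefficients are controlled by the trace of a $2\times2$ matrix. The argument is self-contained, keeps the original hypotheses and kernel constants, and makes the target constants explicit.

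## 1 Introduction

Trained networks rarely reach the accuracy that scientific computing demands, even on smooth one-dimensional targets. Deng et al. (2026) argue that expressivity is not the obstacle. Their evidence is an explicit quasi-interpolant that a multilayer perceptron (MLP) can realize, together with a four-term error bound. They state this bound in a short form for targets with exponential Fourier decay (their Theorem 1), and in a full form for targets analytic near the interval (their Theorem 14).

A proof has to answer two questions:

1. **Kernel.** How accurately does the finite operator reproduce one mode $e^{i\omega x}$?
2. **Target.** How can a nonperiodic analytic function be assembled from low-frequency modes without large coefficients?

We answer both directly. Our contributions are:

- **One lemma handles the kernel.** We treat the operator as a double sum, which factors on a Fourier mode (Lemma 2). The short form follows by integrating over frequencies (Theorem 1).
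- **One Laurent series handles the target.** Parseval's identity and a matrix trace replace all of the Fourier-extension theory (Lemmas 3 and 4). This gives the full form, at the endpoint of the original range of convergence rates (Theorem 5).

## 2 Related Work

**Quasi-interpolation.** Fourier normalization and Poisson summation are classical tools of cardinal interpolation (Buhmann & Jäger, 2022). The closest work is Deng et al. (2026), which contains the only earlier proof of the bound that we know. We keep four of its ideas: the contour shift for the stencil coefficients, the triangle inequality behind the halo estimate, the use of Fourier positivity for aliasing, and the pairing of a modewise bound with a stability bound. None of its lemmas is assumed.

**Fourier extensions.** Deng et al. approximate the target by its least-squares Fourier extension. They quote its convergence from Webb et al. (2020), and estimate its coefficients through two families of orthogonal polynomials. Adcock & Ruan (2014, Theorem 2.2) record a related approximant that attains the endpoint rate and is controlled on the extended interval. We use none of these results.

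**Mapped Chebyshev series.** Our change of variable is due to Kosloff & Tal-Ezer (1993), and the convergence rate of the resulting series is known; see Adcock & Platte (2016). The positivity behind Lemma 3 is a theorem of Rivin (2005, Theorem 2.1), who proves it by induction. We prove it with the transfer matrix of the one-dimensional Ising model (Kramers & Wannier, 1941). The point of combining these tools is that the decay rate of the series exactly offsets the growth rate of the Fourier coefficients of its terms.

## 3 Bounding the Error of Truncated Quasi-Interpolants

### 3.1 The operator as a double sum

**Notation.** Let $\Omega=[-1,1]$, $h=2/N$ and $x_k=-1+kh$ for $k\in\mathbb Z$. For a kernel $K$ and $\gamma>0$, put $K_\gamma(x)=\gamma K(\gamma x)$ and $\lambda=\gamma h$. Fix $\epsilon\in(0,1)$ and set $\omega_c=(1-\epsilon)\pi/h$. With $\widehat u(\omega)=\int u(x)e^{-i\omega x}dx$, define $D_h$, $M_h$ and the coefficients $c_j$ by

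$$
D_h(\omega)=\sum_{l\in\mathbb Z}\widehat K_\gamma\Big(\omega+\frac{2\pi l}{h}\Big),\qquad
M_h(\omega)=\frac{\widehat K_\gamma(\omega)}{D_h(\omega)},\qquad
\frac{h}{D_h(\omega)}=\sum_{j\in\mathbb Z}c_je^{-ijh\omega}. \tag{1}
$$

**Finite operator.** For a halo radius $R$ and a stencil radius $K_c$, the operator $Q=Q_{h,R}^{(K_c)}$ of Deng et al. is

$$
Qf(x)=\sum_{k=-R}^{N+R}\ \sum_{|j|\le K_c}w_{jk}\,f(x_k),\qquad w_{jk}=c_jK_\gamma(x-x_{j+k}). \tag{2}
$$

It samples $f$ on $[-L,L]$, where $L=1+Rh$. If $K=\psi^{(r)}$, then $Qf$ is the $r$-th derivative of a one-hidden-layer MLP with activation $\psi$.

### 3.2 Error analysis

The kernel assumptions K1–K5 are those of Deng et al., and are recalled in Appendix A.1. We say that $f$ has *exponential Fourier decay* if, for some complex measure $\mu$ and some $\delta>0$,

$$
f(x)=\int e^{i\omega x}\,d\mu(\omega),\qquad V:=\int e^{\delta|\omega|}\,d|\mu|(\omega)<\infty .
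$$

This covers functions with exponentially decaying $\widehat f$, as well as finite trigonometric sums.

**Theorem 1 (Four-term bound).** *Let $f$ have exponential Fourier decay. Assume K1–K5, with $\lambda$ ranging over any set on which K3 holds for fixed $\sigma$ and $d_0$. There is $s>0$, depending only on $K$, $\sigma$ and $d_0$, such that for all these $\lambda$ and all $N,R,K_c$,*

$$
\|f-Qf\|_{L^\infty(\Omega)}\le V\Big[
\underbrace{2e^{-\delta(1-\epsilon)\pi/h}}_{\text{resolution}}
+\underbrace{2C_{\rm alias}e^{-c_{\rm alias}/\lambda^{p}}}_{\text{aliasing}}
+\underbrace{P(\lambda)e^{-s\lambda R}}_{\text{halo}}
+\underbrace{P(\lambda)e^{-s\lambda K_c}}_{\text{stencil}}\Big], \tag{3}
$$

*where $P(\lambda)=\frac{2A_K\lambda}{d_0}\big(1+\frac{2}{s\lambda}\big)^2$. For $K=\operatorname{sech}^2$, the exponent $p=1$ is admissible.*

The full form, Theorem 5 in Appendix A.3, requires only local analyticity of $f$ and lets $d_0$ depend on $\lambda$.

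**Comparison with the original proof.** Table 1 lists what each proof of the full form uses.

| | Deng et al. (2026) | This paper |
|---|---|---|
| Kernel side | Eight lemmas, built around the infinite cardinal function | One lemma on the weights $w_{jk}$ |
| Expansion of the target | Least-squares Fourier extension, even/odd splitting, two orthogonal polynomial families | One Laurent series |
| Convergence | Imported Fourier-extension theorem | Parseval and a geometric series |
| Size of coefficients | Bernstein–Walsh approximation and an imported continuation estimate | A $2\times2$ trace |
| Rate $c_{\rm BL}$ | $\frac{TL}{\pi}\log q$ for $q<E(T)$ | $\frac{TL}{\pi}\log E(T)$ |

Table 1: Ingredients of the two proofs. The parameters $T$ and $E(T)$ are defined in Appendix A.2.

## 4 Discussion

The error bound rests on two positivity facts. Positivity of $\widehat K$ makes the response to a mode an average of aliases. Positivity of the entries of a $2\times2$ matrix gives the exact Fourier $\ell^1$ norm of a mapped Chebyshev polynomial. With one further estimate, the same argument removes the factor $(1+\omega_c)^{1/2}$ from the full form (Appendix A.4), an improvement that Deng et al. raise in their Remark 12.

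Like the original statements, ours concern exact arithmetic and carry the factor $1/d_0$. For $\operatorname{sech}^2$, the value $D_h(\pi/h)$ is exponentially small in $1/\lambda$, so fixing $d_0$ in Theorem 1 keeps $\lambda$ away from zero.

## A Theoretical Results

### A.1 Kernel assumptions and the single-mode estimate

**K1 (mass).** $\widehat K(0)\ne0$.

**K2 (aliasing).** There are $C_{\rm alias},c_{\rm alias}>0$ and $p\ge1$ with
$$A_{\rm alias}:=\sup_{|\omega|\le\omega_c}|1-M_h(\omega)|\le C_{\rm alias}e^{-c_{\rm alias}/\lambda^p}.$$

**K3 (zero-free strip).** There are $\sigma,d_0>0$ such that the analytic continuation of $D_h$ satisfies $|D_h(\theta/h)|\ge d_0$ for $|\operatorname{Im}\theta|\le\sigma$.

**K4 (localization).** There are $A_K,a_K>0$ with $|K(x)|\le A_Ke^{-a_K|x|}$ on $\mathbb R$.

**K5 (positivity).** $\widehat K>0$ on $\mathbb R$.

We take $K$ continuous. This loses nothing, because a bounded integrable function with positive Fourier transform agrees almost everywhere with a continuous one.

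Write $a=a_K\lambda$ and $B=A_K\lambda/d_0$. For $a>\sigma$, the kernel constants of Deng et al. are

$$
C_Q=B\coth\frac a2\coth\frac\sigma2,\qquad
C_H=\frac{2B}{1-e^{-\sigma}}\coth\frac{a-\sigma}2,\qquad
C_S=\frac{2B}{1-e^{-\sigma}}\coth\frac a2 . \tag{4}
$$

We abbreviate $\tau=C_He^{-\sigma R}+C_Se^{-\sigma K_c}$ and $e_\omega(x)=e^{i\omega x}$.

**Lemma 2 (Single-mode estimate).** *Assume K3–K5 and $a>\sigma$. For every $x\in\Omega$, every bounded $u$ on $[-L,L]$ and every $\omega\in\mathbb R$,*

$$
|Qu(x)|\le C_Q\sup_{[-L,L]}|u|,\qquad
|e_\omega(x)-Qe_\omega(x)|\le 2\big(1-M_h(\omega)\big)+\tau, \tag{5}
$$

*and $0<M_h(\omega)\le1$.*

*Proof.* **Step 1: Poisson summation.** For real $t$ and $\omega$,

$$
h\sum_{m\in\mathbb Z}K_\gamma\big((t-m)h\big)e^{-i\omega h(t-m)}=\sum_{l\in\mathbb Z}\widehat K_\gamma\Big(\omega+\frac{2\pi l}h\Big)e^{2\pi ilt}. \tag{6}
$$

Indeed, by K4 the left side is continuous and 1-periodic in $t$, and the right side is its Fourier series. The coefficients are positive by K5, so Fejér's theorem at $t=0$ shows that they are summable. Setting $t=0$ in (6) gives

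$$
D_h(\theta/h)=\lambda\sum_{m\in\mathbb Z}K(\lambda m)e^{-im\theta}, \tag{7}
$$

which is $2\pi$-periodic and holomorphic for $|\operatorname{Im}\theta|<a$.

**Step 2: the weights.** In $c_j=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{h\,e^{ij\theta}}{D_h(\theta/h)}\,d\theta$, move the contour to $\operatorname{Im}\theta=\sigma\operatorname{sign}j$. By K3, $|c_j|\le (h/d_0)e^{-\sigma|j|}$. Put $t=(x+1)/h\in[0,N]$. Then K4 and the triangle inequality give, for all $j,k\in\mathbb Z$,

$$
|w_{jk}|\le Be^{-\sigma|j|}e^{-a|t-j-k|}\le Be^{-\sigma|t-k|}e^{-(a-\sigma)|t-j-k|}. \tag{8}
$$

For $\alpha>0$, with $\{t\}$ the fractional part of $t$, convexity gives

$$
\sum_{m\in\mathbb Z}e^{-\alpha|t-m|}=\frac{e^{-\alpha\{t\}}+e^{-\alpha(1-\{t\})}}{1-e^{-\alpha}}\le\coth\frac\alpha2 .
$$

Sum the first bound in (8) over $k$ and then $j$, and the second over $j$ and then $k$. This yields

$$
\sum_{j,k}|w_{jk}|\le C_Q,\qquad
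\sum_{|j|>K_c}\sum_k|w_{jk}|\le C_Se^{-\sigma K_c},\qquad
\sum_{k\notin[-R,N+R]}\sum_j|w_{jk}|\le C_He^{-\sigma R}.
$$

The first inequality proves the bound on $Qu$. The other two show that $Qe_\omega(x)$ is within $\tau$ of the sum over all $(j,k)\in\mathbb Z^2$.

**Step 3: the full sum.** Substituting $m=j+k$ makes this sum factor. By (1) and (6),

$$
\sum_{j,k}w_{jk}e^{i\omega x_k}
=\Big(\sum_jc_je^{-ijh\omega}\Big)\Big(\sum_mK_\gamma(x-x_m)e^{i\omega x_m}\Big)
=e^{i\omega x}\sum_l p_l\,e^{2\pi ilt},
$$

where $p_l=\widehat K_\gamma(\omega+2\pi l/h)/D_h(\omega)$. The $p_l$ are positive, they sum to 1, and $p_0=M_h(\omega)$. Hence the last expression is within $2(1-M_h(\omega))$ of $e^{i\omega x}$. ∎

### A.2 Target assumption and mapped Chebyshev series

Let $J(z)=(z+z^{-1})/2$, so that the Chebyshev polynomials satisfy $\mathsf T_n(J(z))=J(z^n)$. Let $\mathcal B(\varrho)=\{J(z):\varrho^{-1}\le|z|\le\varrho\}$ be the filled Bernstein ellipse. For $T>1$, put

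$$
\rho=\cot\frac{\pi}{4T},\qquad E(T)=\rho^2,\qquad \beta=J(\rho)=\frac1{\sin(\pi/(2T))},\qquad m_T(y)=1-2\beta^2\sin^2\frac{\pi y}{2T}.
$$

By the half-angle formula, $m_T$ is the map in equation (100) of Deng et al.

**T1 (analyticity).** For some $T>1$ and $\varrho_\star>E(T)$, the function $g(y)=f(Ly)$ extends holomorphically to a neighborhood of $m_T^{-1}(\mathcal B(\varrho_\star))$. Let $M=M_{\rm FE}(f)$ be the supremum of $|g|$ on $m_T^{-1}(\mathcal B(\varrho_\star))$.

We use only the part of this set with $|\operatorname{Re}y|<T$. The results therefore hold whether the preimage is taken in the whole plane or in one period of $m_T$.

**Lemma 3 (Fourier mass of a mapped Chebyshev polynomial).** *The function $\mathsf T_n(\beta\sin\theta)$ is a combination of the modes $e^{im\theta}$, $|m|\le n$. The absolute values of its coefficients sum to $\mathsf T_n(\beta)\le\rho^n$.*

*Proof.* The matrix

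$$
A(z)=\begin{pmatrix}\beta z&\sqrt{\beta^2-1}\\ \sqrt{\beta^2-1}&\beta z^{-1}\end{pmatrix}
$$

has determinant 1, so its eigenvalues are $v^{\pm1}$ with $J(v)=\beta J(z)$. Therefore $\mathsf T_n(\beta J(z))=\frac12\operatorname{tr}A(z)^n$. The right side is a combination of $z^{-n},\dots,z^n$ with nonnegative coefficients. Their sum is the value at $z=1$, namely $\mathsf T_n(\beta)=J(\rho^n)\le\rho^n$. Now take $z=-ie^{i\theta}$, for which $J(z)=\sin\theta$. ∎

**Lemma 4 (Expansion of the target).** *Assume T1 and let $\nu=\pi/(2TL)$. There are coefficients $b_n$ such that, uniformly on $[-L,L]$,*

$$
f(x)=\sum_{n\ge0}b_n\,\mathsf T_n(\beta\sin\nu x),\qquad\text{and}\qquad\sum_{n\ge0}|b_n|^2\rho^{2n}\le4M^2 . \tag{9}
$$

*Proof.* On the annulus $\rho^{-1}<|z|<\rho$ we have $|J(z)|<\beta$. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. Hence

$$
\varphi(z)=\frac{2T}{\pi}\arcsin\frac{J(z)}\beta
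$$

is holomorphic on the annulus, with $|\varphi|<T$. Moreover,

$$
m_T(\varphi(z))=1-2J(z)^2=J(-z^2)\in\mathcal B(E(T)).
$$

By T1, $H=g\circ\varphi$ is holomorphic on the annulus and $|H|\le M$. Since $H(z)=H(1/z)$, its Laurent series has the form $H(z)=\sum_{n\ge0}b_nJ(z^n)$. Parseval's identity on $|z|=r$ gives $\frac14\sum_n|b_n|^2r^{2n}\le M^2$. Letting $r\uparrow\rho$ proves the inequality in (9).

For $|x|\le L$ we have $|\beta\sin\nu x|\le1$, so $\beta\sin\nu x=J(z)$ for some $|z|=1$. Then $\varphi(z)=x/L$, and the Laurent series at $z$ is the expansion in (9). ∎

### A.3 The finite-interval error bounds

The next result is Theorem 14 of Deng et al., with explicit target constants.

**Theorem 5 (Full bound).** *Assume K1–K5, T1 and $a_K\lambda>\sigma$. Then*

$$
\begin{aligned}
\|f-Qf\|_{L^\infty(\Omega)}\le{}&C_{\rm BL}(1+C_Q)\,M\,e^{-c_{\rm BL}\omega_c}\\
&+C_{\rm spec}\,M\,(1+\omega_c)^{1/2}\Big[2A_{\rm alias}+C_He^{-\sigma R}+C_Se^{-\sigma K_c}\Big],
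\end{aligned} \tag{10}
$$

*where $A_{\rm alias}\le C_{\rm alias}e^{-c_{\rm alias}/\lambda^p}$ and*

$$
C_{\rm BL}=\frac{2\rho}{\rho-1},\qquad c_{\rm BL}=\frac{TL}{\pi}\log E(T),\qquad C_{\rm spec}=2\sqrt{TL}.
$$

*Proof.* Let $u_n(x)=\mathsf T_n(\beta\sin\nu x)$ and $n_0=\lfloor\omega_c/\nu\rfloor$.

If $n\le n_0$, all frequencies of $u_n$ lie in $[-\omega_c,\omega_c]$. Lemmas 2 and 3 then give $|u_n-Qu_n|\le\rho^n(2A_{\rm alias}+\tau)$ on $\Omega$.

If $n>n_0$, we use $|u_n|\le1$ on $[-L,L]$. Lemma 2 then gives $|u_n-Qu_n|\le1+C_Q$ on $\Omega$.

Since $Q$ involves finitely many samples, it acts on (9) term by term. Thus

$$
\|f-Qf\|_{L^\infty(\Omega)}\le(2A_{\rm alias}+\tau)\sum_{n\le n_0}|b_n|\rho^n+(1+C_Q)\sum_{n>n_0}|b_n| . \tag{11}
$$

By (9) and Cauchy–Schwarz, the first sum is at most $2M\sqrt{n_0+1}\le2M\sqrt{TL(1+\omega_c)}$. Also by (9), $|b_n|\le2M\rho^{-n}$. The second sum is therefore at most

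$$
C_{\rm BL}M\rho^{-(n_0+1)}\le C_{\rm BL}M\rho^{-\omega_c/\nu}=C_{\rm BL}Me^{-c_{\rm BL}\omega_c}.\qquad ∎
$$

*Proof of Theorem 1.* **Step 1: a strip proportional to $\lambda$.** By (7), $\lambda K(0)$ is the mean of a positive function, so $K(0)>0$. For $|\operatorname{Im}\theta|\le a_K\lambda/2$, (7) and K4 give

$$
|D_h(\theta/h)|\ge\lambda\Big(K(0)-\frac{2A_K}{e^{a_K\lambda/2}-1}\Big).
$$

The right side is at least $d_0$ for all $\lambda$ beyond some $\lambda_1>0$. Put $s=\min(a_K/2,\ \sigma/\lambda_1)$. Then K3 holds with $s\lambda$ in place of $\sigma$: by this estimate if $\lambda\ge\lambda_1$, and by hypothesis otherwise.

We apply Lemma 2 on that strip. Note that $a-s\lambda\ge s\lambda$, and that both $\coth(\alpha/2)$ and $(1-e^{-\alpha})^{-1}$ are at most $1+2/\alpha$. So (4) gives $C_H,C_S\le P(\lambda)$.

**Step 2: integration.** Integrate (5) against $|\mu|$. Use $1-M_h\le A_{\rm alias}$ for $|\omega|\le\omega_c$, and $1-M_h\le1$ elsewhere. This gives

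$$
\|f-Qf\|_{L^\infty(\Omega)}\le2|\mu|\big(\{|\omega|>\omega_c\}\big)+V(2A_{\rm alias}+\tau)\le V\big(2e^{-\delta\omega_c}+2A_{\rm alias}+\tau\big).
$$

Together with K2 and Step 1, this proves (3). The value $p=1$ for $\operatorname{sech}^2$ is checked in Appendix A.6. ∎

### A.4 Removing the square-root factor

This refinement is not needed for either theorem.

**Proposition 6.** *Under the hypotheses of Theorem 5, fix $1<q<E(T)$. Then (10) holds without the factor $(1+\omega_c)^{1/2}$, with $c_{\rm BL}=\frac{TL}\pi\log q$ and with $C_{\rm BL},C_{\rm spec}$ depending only on $T,\varrho_\star,q$.*

*Proof.* For $1<T'\le T$, let $\Lambda_{T'}$ be the closure of the range of $\varphi$, built with $T'$ in place of $T$. It is the image under $\frac{2T'}\pi\arcsin$ of the filled ellipse with semi-axes $1$ and $\cos\frac{\pi}{2T'}$. So it is compact, lies in $|y|\le T'$, and varies continuously with $T'$.

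We have $m_T(\Lambda_T)\subset\mathcal B(E(T))\subset\operatorname{int}\mathcal B(\varrho_\star)$. We can therefore fix $T'<T$ such that $T'\log E(T')\ge T\log q$ and $\Lambda_{T'}$ lies in the open set

$$
\{y:\ |\operatorname{Re}y|<T,\ m_T(y)\in\operatorname{int}\mathcal B(\varrho_\star)\}.
$$

On $\Lambda_{T'}$ we then have $|g|\le M$ and, by Cauchy's estimate, $|g'|\le CM$. Here and below, $C$ depends only on $T,\varrho_\star,q$.

The proofs of (9) and (11) now apply with $T'$, and we let $\rho,\beta,H,b_n$ refer to $T'$. It suffices to show that $\sum_n|b_n|\rho^n\le CM$. Use the chain rule and the identity $4(\beta^2-J(z)^2)=(\rho^2-z^2)(1-\rho^{-2}z^{-2})$. For $z=re^{i\theta}$ with $1\le r<\rho$, they give

$$
|zH'(z)|\le CM|\rho^2-z^2|^{-1/2}\le CM|\sin2\theta|^{-1/2}.
$$

The last function lies in $L^{3/2}(0,2\pi)$. The Hausdorff–Young inequality, $\|\widehat F\|_{\ell^3}\le\|F\|_{L^{3/2}}$ on the circle, gives $\|(nb_nr^n)_{n\ge1}\|_{\ell^3}\le CM$. Let $r\uparrow\rho$ and apply Hölder's inequality against $(1/n)_{n\ge1}\in\ell^{3/2}$. Since also $|b_0|\le M$, the claim follows. ∎

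### A.5 The network form of the operator

**Remark 7.** For their MLP, Deng et al. use the sum in their equation (7). It restricts $j+k$, rather than $k$, to $[-R,N+R]$, and so differs from (2) by boundary terms. By the first bound in (8), the weights removed by this restriction total at most

$$
B\coth\frac\sigma2\cdot\frac{2e^{-a(R+1)}}{1-e^{-a}}\le\frac{2B}{1-e^{-\sigma}}\coth\frac a2\;e^{-aR}\le C_He^{-\sigma R}.
$$

All the results above therefore hold for that sum too, with $L=1+(R+K_c)h$ to cover its samples.

### A.6 Kernel verification for $\operatorname{sech}^2$

For $K=\operatorname{sech}^2$, K4 holds with $(A_K,a_K)=(4,2)$. The formula $\widehat K(\xi)=\pi\xi/\sinh(\pi\xi/2)$ gives K1, K5 and

$$
2e^{-\pi|\xi|/2}\le\widehat K(\xi)\le C_\epsilon\,e^{-(1-\epsilon/2)\pi|\xi|/2}.
$$

Let $|\omega|\le\omega_c$ and $\xi_l=(\omega+2\pi l/h)/\gamma$. Then $|\xi_0|\le(1-\epsilon)\pi/\lambda$, while $|\xi_l|\ge(2|l|-1)\pi/\lambda$ for $l\ne0$. For $\lambda\le1$,

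$$
1-M_h(\omega)\le\sum_{l\ne0}\frac{\widehat K(\xi_l)}{\widehat K(\xi_0)}
\le C_\epsilon\,e^{-\epsilon\pi^2/(4\lambda)}\sum_{l\ge0}e^{-l\pi^2/2}.
$$

For $\lambda>1$, use $1-M_h\le1$ and enlarge the constant. Thus K2 holds with $p=1$. ∎
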